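# A Short Proof of Global Convergence for FedPAC, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

FedPAC is a federated method in which clients update a model by local SGD while the server takes $U$ inexact gradient steps on a set of prototypes. Its main theorem bounds the average squared gradient norm of an $L$-smooth objective whenever the server learning rate satisfies $\eta_\rho\le 1/L$. With its printed constants that theorem is false, as a deterministic example in two variables shows. We give a short proof of the theorem with one coefficient corrected: a factor $L^2$ is replaced by an explicit $\Lambda_\star\le L+6L^2\eta_\rho(U-1)$. No hypothesis is added, the bounded-variance assumption is dropped, and every other term is kept or reduced. The proof consists of one deterministic inequality and two moment estimates. It yields the printed bound whenever $\Lambda_\star\le L^2$. We also show that $\Lambda_\star$ is optimal up to an absolute factor for all $L$, $\eta_\rho\le1/L$ and $U$.

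## 1 Introduction

In federated learning (McMahan et al., 2017), clients train on their own data and a server combines the results. The FedPAC paper (Anonymous, n.d.) adds a block of prototype parameters $\rho$ to the model parameters $\theta$. In each round, $\theta$ moves by a weighted sum of client updates, and $\rho$ moves by several server steps on a surrogate objective. The main result of that paper, its Theorem 2, asserts convergence at rate $O(1/R)$ to an explicit neighborhood of stationarity.

A proof must handle two effects. One is **client drift**: local gradients are evaluated away from the broadcast point. This is easy to control when gradients are bounded. The other is **coupling between the blocks**: the server steps approximate descent for the old model $\theta_r$, but their outcome is paired with the new model $\theta_{r+1}$.

The original proof uses an auxiliary theorem, three lemmas and a four-term decomposition, spread over its equations (11)–(57). It does not control the coupling. Its equation (47) shows that a remainder $D_2$ is nonnegative, and $D_2$ is then deleted from an upper bound, which would require the opposite sign. Separately, a factor $L$ becomes $L^2$ in its equation (48). The resulting statement is false, so it cannot be proved verbatim. We know of no other proof or correction of it.

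Our argument tracks the objective at the new model together with its linearization in $\theta$ at the old model. The upper and lower smoothness inequalities pass back and forth between these two quantities, and the estimates telescope along the server steps. Randomness enters only afterwards.

Our contributions are as follows. (1) We prove a deterministic descent inequality for a whole round. (2) We deduce the convergence theorem in a few lines, under the original hypotheses and with one coefficient corrected. (3) We show that a correction is necessary and that ours has the best possible order.

## 2 Related Work

### 2.1 Local SGD

Telescoping a descent inequality is the standard route to nonconvex stationarity bounds (Ghadimi & Lan, 2013). Stich (2019) and Yu et al. (2019) control client drift through a second-moment bound, and our client estimate is a first-moment version of theirs. Assigning virtual trajectories to unselected clients is also standard. It appears in Pillutla et al. (2022) and in Wang et al. (2026), who analyze single-block FedAvg under much weaker noise assumptions.

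### 2.2 Simultaneous Block Updates

The closest analysis we know is that of FedSim and FedAlt by Pillutla et al. (2022). These methods update two blocks on the clients, with learning rates inversely proportional to the number of inner steps. Das et al. (2022) study parallel block updates with stale information, and Zhu et al. (2026) compare simultaneous and sequential updates through cross-block curvature. In our setting the server errors may be biased, and $\eta_\rho=1/L$ is allowed however large $U$ is.

### 2.3 Inexact Gradients

We absorb the server error by completing a square, as in analyses of biased SGD (Ajalloeian & Stich, 2020) and in the FedPAC paper itself. The idea of combining an upper and a lower model at a shifted point comes from convex optimization. It underlies the shifted-point oracle of Devolder et al. (2014) and the perturbed strong convexity lemma of Karimireddy et al. (2020). We use a two-block nonconvex form of it.

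## 3 Preliminaries

Let $\psi=(\theta,\rho)$ and $F=\sum_{n=1}^N w_nF_n$, where $w_n\ge0$ and $\sum_n w_n=1$. Let $F^\star$ be the minimum of $F$. In round $r$, a set $S_r$ of $M$ clients is sampled. Starting from $\psi_n^0=\psi_r$ and $\rho^0=\rho_r$, the updates are

$$
\begin{aligned}
\psi_n^{e+1}&=\psi_n^e-\eta_l\nabla F_n(\psi_n^e,\xi_n^e)\quad(0\le e<E), &
\theta_{r+1}&=\theta_r+\sum_{n\in S_r}w_n(\theta_n^E-\theta_r),\\
\rho^{u+1}&=\rho^u-\eta_\rho h_u\quad(0\le u<U), &
\rho_{r+1}&=\rho^U.
\end{aligned}
\tag{1}
$$

Here $h_u=\nabla F_s(\rho^u)$ is the gradient of that round's surrogate. This is the recursion analyzed in Appendix B of the FedPAC paper. Its six assumptions, with constants $L,\sigma_n,G,\zeta$, are listed in our Appendix A.1.

Write $p=M/N$, $\tau=\eta_lE$ and $\bar\sigma^2=\sum_nw_n\sigma_n^2$. Set $\Gamma_1=\frac12\min(p\tau,\eta_\rho)$ and

$$
\Gamma_2(\Lambda)=pG^2\Big(\frac{\Lambda\tau^2}{2}+\frac{L^2\tau^3}{3}\Big)
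+\eta_l\Big(1+\frac{pL^2\tau}{2}+\frac{pL^2\tau^2}{2}\Big)\bar\sigma^2
+\frac{\eta_\rho U\zeta^2}{2}.
$$

We study the inequality

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(\psi_r)\|^2\le\frac{F(\psi_0)-F^\star}{R\,\Gamma_1}+\frac{\Gamma_2(\Lambda)}{\Gamma_1}.
\tag{2}
$$

The *printed bound* is (2) with $\Lambda=L^2$, claimed for all $\eta_\rho\le1/L$.

The only result we quote is the smoothness inequality (Nesterov, 2004, Lemma 1.2.3): if $\nabla F$ is $L$-Lipschitz, then for all $x,y$,

$$
\big|F(y)-F(x)-\langle\nabla F(x),y-x\rangle\big|\le\tfrac L2\|y-x\|^2.
\tag{3}
$$

## 4 Method

### 4.1 Overview

We first treat the model increment $d=\theta_{r+1}-\theta_r$ as an arbitrary vector and bound the change of $F$ over a round. The bound holds for every outcome, so any dependence between the surrogate and the client updates is harmless.

### 4.2 Client-Side Estimates

The vector $d$ enters only through $\langle\nabla_\theta F(\psi_r),d\rangle$ and $\|d\|^2$. We therefore need only its conditional mean and second moment. Minibatch noise cancels in the mean, and $G$ bounds the second moment, so no variance decomposition is needed.

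### 4.3 Server-Side Estimates

We cut the server steps into runs, each short enough to be covered by one application of (3). Let $k$ be the largest integer with $(2k-1)L\eta_\rho\le1$. The hypothesis $\eta_\rho\le1/L$ says exactly that $k\ge1$. Each run of at most $k$ steps costs $\frac L2\|d\|^2$, and so does each passage to the next run. The total cost is $\frac{\Lambda_\star}2\|d\|^2$, where

$$
\Lambda_\star=\big(2\lceil U/k\rceil-1\big)L.
$$

By maximality, $3kL\eta_\rho\ge(2k+1)L\eta_\rho>1$. Since $\lceil U/k\rceil-1\le(U-1)/k$, we have

$$
\Lambda_\star\le\min\big\{(2U-1)L,\;L+6L^2\eta_\rho(U-1)\big\}.
\tag{4}
$$

## 5 Convergence Analysis

We state the one-round inequality and then the global result. Both are proved in Appendix A.2.

**Theorem 1** (Descent over a Round). *Let $F$ be $L$-smooth and $0<\eta_\rho\le1/L$. For arbitrary vectors $\theta,d,\rho^0,h_0,\dots,h_{U-1}$, put $\rho^{u+1}=\rho^u-\eta_\rho h_u$ and $q_u=\nabla_\rho F(\theta,\rho^u)$. Then*

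$$
F(\theta+d,\rho^U)\le F(\theta,\rho^0)+\langle\nabla_\theta F(\theta,\rho^0),d\rangle+\frac{\Lambda_\star}2\|d\|^2+\frac{\eta_\rho}2\sum_{u=0}^{U-1}\big(\|h_u-q_u\|^2-\|q_u\|^2\big).
$$

This inequality moves both blocks at once. Setting $d=0$ and taking expectations recovers Theorem 1 of the FedPAC paper.

**Theorem 2** (Global Convergence). *Under Assumptions 1, 2 and 4–6, with $\eta_\rho\le1/L$, the iterates (1) satisfy, for every $R\ge1$,*

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(\psi_r)\|^2\le\frac{F(\psi_0)-F^\star}{R\,\Gamma_1}+\frac{\Gamma_2^\star}{\Gamma_1},
\qquad
\Gamma_2^\star=pG^2\Big(\frac{\Lambda_\star\tau^2}2+\frac{L^2\tau^3}8\Big)+\frac{\eta_\rho U\zeta^2}2.
$$

*In particular, (2) holds for every $\Lambda\ge\Lambda_\star$.*

The $O(1/R)$ term and the $\zeta^2$ term are exactly the printed ones. The cubic term is smaller, and the $\bar\sigma^2$ terms are gone. The FedPAC paper also restates its theorem in its appendix, asking only for constants independent of $R$. That version follows in full.

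The printed bound itself follows whenever $\Lambda_\star\le L^2$. This covers each of these cases:

- $L\ge1$ and $(2U-1)L\eta_\rho\le1$, where $\Lambda_\star=L$. For $U=1$ this is the original step-size condition.
- $L\ge2U-1$, by (4).
- $L\ge2$ and $\eta_\rho U\le1/12$, by (4).

## 6 Counterexamples

The next two results show that the change of coefficient cannot be avoided. Like the original theorem, they concern general objectives and surrogates satisfying the assumptions. They say nothing about FedPAC's empirical performance. The proofs are in Appendix B.

**Theorem 3** (Failure of the Printed Bound). *For each integer $m\ge1$ there is a deterministic instance satisfying Assumptions 1–6 with*

$$
N=M=E=L=G=1,\quad \bar\sigma=\zeta=0,\quad \eta_l=\eta_\rho=1/m,\quad U=4m^2,
$$

*for which the left side of the printed bound equals $\frac{4m^2+1}{(2m+1)^2}$ and the right side is at most $\frac{2m}R+\frac1m+\frac2{3m^2}$.*

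For $m=4$ and $R\ge16$, the printed bound would give $65/81\le19/24$, which is false. Letting $R$ and then $m$ grow rules out every constant multiple of that bound. Since $L=1$ here, reading $L^2$ as a misprint for $L$ does not help.

**Theorem 4** (Order of the Coefficient). *Fix $L>0$, $0<\eta_\rho\le1/L$ and $U\ge1$. If (2) holds with a given $\Lambda$ for all instances that have these three parameters and satisfy Assumptions 1–6, then*

$$
\Lambda\ge10^{-6}\,(L+L^2\eta_\rho U).
$$

By (4), $\Lambda_\star$ is therefore optimal up to an absolute factor among coefficients depending on $(L,\eta_\rho,U)$. In particular, the printed bound can hold for all instances only if $1/L$ and $\eta_\rho U$ are bounded by absolute constants. Up to the values of those constants, this is the third case listed in Section 5. We have not determined the best numerical factor.

## 7 Conclusion

The FedPAC convergence bound follows from a two-sided use of smoothness and two moment estimates, once one coefficient is corrected. The corrected theorem needs fewer assumptions than the printed one and permits the same learning rates. The true order of the coefficient is $L+L^2\eta_\rho U$, and its second term is the cost of optimizing prototypes against an outdated model.

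## References

- Ajalloeian, A., and Stich, S. U. (2020). On the convergence of SGD with biased gradients. arXiv:2008.00051.
- Anonymous (n.d.). FedPAC: Consistent representation learning for federated unsupervised learning under data heterogeneity. Manuscript.
- Das, A., Castiglia, T., Wang, S., and Patterson, S. (2022). Cross-silo federated learning for multi-tier networks with vertical and horizontal data partitioning. arXiv:2108.08930.
- Devolder, O., Glineur, F., and Nesterov, Y. (2014). First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming* 146.
- Ghadimi, S., and Lan, G. (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization* 23.
- Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S., Stich, S. U., and Suresh, A. T. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*.
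- McMahan, H. B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Pillutla, K., Malik, K., Mohamed, A., Rabbat, M., Sanjabi, M., and Xiao, L. (2022). Federated learning with partial model personalization. *ICML*. arXiv:2204.03809.
- Stich, S. U. (2019). Local SGD converges fast and communicates little. *ICLR*.
- Wang, Z., Huang, K., Johansson, K. H., and Pu, S. (2026). On federated averaging with partial participation under a general variance condition. arXiv:2611.14239.
- Yu, H., Yang, S., and Zhu, S. (2019). Parallel restarted SGD with faster convergence and less communication. *AAAI*. arXiv:1807.06629.
- Zhu, S., Zeng, J., Kou, Z., Tong, Y., and Liu, Y. (2026). Predicting block-coordinate performance via cross-curvature. arXiv:2609.33489.

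## A Proof of Theorems

### A.1 Assumptions

We keep the numbering of the FedPAC paper.

**Assumption 1** (Smoothness). Each $\nabla F_n$ is $L$-Lipschitz in $\psi$. Hence so is $\nabla F$.

**Assumption 2** (Unbiasedness). Minibatches are drawn afresh, and $\mathbb E_\xi\nabla F_n(\psi,\xi)=\nabla F_n(\psi)$.

**Assumption 3** (Variance). $\mathbb E_\xi\|\nabla F_n(\psi,\xi)-\nabla F_n(\psi)\|^2\le\sigma_n^2$.

**Assumption 4** (Second Moment). $\mathbb E_\xi\|\nabla F_n(\psi,\xi)\|^2\le G^2$.

**Assumption 5** (Sampling). $S_r$ is a uniform $M$-element subset of the clients, independent of the past and of the minibatches.

**Assumption 6** (Server Error). At each server step of round $r$, $\mathbb E\|h_u-\nabla_\rho F(\theta_r,\rho^u)\|^2\le\zeta^2$.

The FedPAC paper writes Assumption 6 at $\rho_r$ and applies it at every server step in its equation (17). We state it as it is used there. That paper follows the assumption with a formula asserting unbiasedness of the server gradient, which neither its proof nor ours uses.

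All expectations below are finite, because $\|\nabla F\|\le G$ and all increments are square integrable.

### A.2 Convergence Analysis

*Proof of Theorem 1.* Put $s_u=-\eta_\rho h_u$, $\delta=\frac L2\|d\|^2$ and

$$
A_u=F(\theta+d,\rho^u),\qquad B_u=F(\theta,\rho^u)+\langle\nabla_\theta F(\theta,\rho^u),d\rangle,
$$

$$
c_u=\langle q_u,s_u\rangle+\frac{\|s_u\|^2}{2\eta_\rho}=\frac{\eta_\rho}2\big(\|h_u-q_u\|^2-\|q_u\|^2\big).
$$

Consider a run $i\le u<j$ of at most $k$ steps. With all sums taken over this run, let $s=\sum_us_u$. Then

$$
\begin{aligned}
A_j-B_i-\delta
&\le\langle q_i,s\rangle+\frac L2\|s\|^2\\
&\le\sum_u\Big(\langle q_u,s_u\rangle+\frac L2\|s_u\|^2\Big)+2L\sum_{v<u}\|s_v\|\|s_u\|\\
&\le\sum_u\Big(\langle q_u,s_u\rangle+\frac{(2k-1)L}2\|s_u\|^2\Big)\;\le\;\sum_uc_u.
\end{aligned}
\tag{5}
$$

The first line is the upper bound in (3) at $(\theta,\rho^i)$. The second expands $\|s\|^2$ and uses $\|q_i-q_u\|\le L\sum_{v<u}\|s_v\|$. The third uses $2xy\le x^2+y^2$ and $(2k-1)L\eta_\rho\le1$.

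The lower bound in (3) gives $B_j\le A_j+\delta$. Split the $U$ steps into $J=\lceil U/k\rceil$ consecutive runs of at most $k$ steps. Apply (5) to each run and $B_j\le A_j+\delta$ at each of the $J-1$ junctions. The result is

$$
A_U\le B_0+(2J-1)\delta+\sum_{u=0}^{U-1}c_u,
$$

which is the claim. $\square$

*Proof of Theorem 2.* Let $\mathbb E_r$ condition on the history before round $r$. Put $g=\nabla_\theta F(\psi_r)$, and define the local trajectories in (1) for all clients, selected or not. The model increment is

$$
d=-\tau\sum_{n\in S_r}\sum_{e=0}^{E-1}\frac{w_n}E\,\nabla_\theta F_n(\psi_n^e,\xi_n^e).
$$

The weights in this sum total at most $1$, and each client appears with probability $p$. Cauchy–Schwarz and Assumption 4 therefore give

$$
\mathbb E_r\|d\|^2\le p\tau^2G^2.
\tag{6}
$$

By Assumptions 2 and 5, $\mathbb E_rd=-p\tau(g+b)$, where

$$
b=\sum_{n=1}^N\sum_{e=0}^{E-1}\frac{w_n}E\,\mathbb E_r\big[\nabla_\theta F_n(\psi_n^e)-\nabla_\theta F_n(\psi_r)\big].
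$$

Since $\mathbb E_r\|\psi_n^e-\psi_r\|\le e\eta_lG$, smoothness gives $\|b\|\le L\tau G/2$. Using $-\langle g,b\rangle\le\frac12\|g\|^2+\frac12\|b\|^2$, we get

$$
\langle g,\mathbb E_rd\rangle\le-\frac{p\tau}2\|g\|^2+\frac{pL^2\tau^3G^2}8.
\tag{7}
$$

Apply Theorem 1 at $(\theta,\rho^0)=\psi_r$ and discard the terms $-\|q_u\|^2$ with $u\ge1$. Take expectations and use (6), (7) and Assumption 6:

$$
\mathbb EF(\psi_{r+1})-\mathbb EF(\psi_r)
\le-\frac{p\tau}2\mathbb E\|g\|^2-\frac{\eta_\rho}2\mathbb E\|q_0\|^2+\Gamma_2^\star
\le-\Gamma_1\mathbb E\|\nabla F(\psi_r)\|^2+\Gamma_2^\star.
$$

Sum over $r<R$, use $F(\psi_R)\ge F^\star$, and divide by $R\Gamma_1$. $\square$

## B Additional Results

This appendix is not needed for the convergence proof.

Let $\phi$ be the even $C^1$ function with $\phi(0)=0$ and $\phi'(t)=\max\{0,\min\{t,2-t\}\}$ for $t\ge0$. It is $1$-smooth, has range $[0,1]$, satisfies $|\phi'|\le1$, and equals $t^2/2$ on $[-1,1]$. Define

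$$
P(x,y)=\tfrac12\big(\phi(x+y)-\phi(x-y)\big).
$$

Then $\nabla P=\frac12\phi'(x+y)\,(1,1)-\frac12\phi'(x-y)\,(1,-1)$. The two directions are orthogonal, so $P$ is $1$-smooth and $\|\nabla P\|\le1$. Its range is $[-\frac12,\frac12]$, and

$$
\nabla P(x,y)=(y,x)\qquad\text{when }|x|+|y|\le1.
\tag{8}
$$

All client gradients below are exact, so $\bar\sigma=0$.

### B.1 Failure of the Printed Bound

*Proof of Theorem 3.* Take $F=F_1=P$, the exact surrogate $F_s=F(\theta_r,\cdot)$, and $\psi_0=(1,2m)/(2m+1)$. By (8),

$$
\theta_1=\theta_0-\rho_0/m=-\theta_0.
$$

The server iterates are $\rho^u=\rho_0-u\theta_0/m$ for $0\le u\le4m^2$. Indeed, these values run from $\rho_0$ to $-\rho_0$, so (8) applies at every step. Hence $\psi_1=-\psi_0$. Since $P$ is even, $\psi_r=(-1)^r\psi_0$ for all $r$, and

$$
\|\nabla F(\psi_r)\|^2=\frac{4m^2+1}{(2m+1)^2}.
$$

On the right side of the printed bound, $F(\psi_0)-F^\star\le1$, $\Gamma_1=\frac1{2m}$ and $\Gamma_2(1)=\frac1{2m^2}+\frac1{3m^3}$. Substituting these values proves the claim. $\square$

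This example has one client and exact gradients. It is therefore unaffected by how aggregation weights are normalized, or by requiring unbiased server gradients.

### B.2 Order of the Coefficient

*Proof of Theorem 4.* Put $T=\eta_\rho U$. We use two instances, both with

$$
N=2,\quad M=E=1,\quad w_1=w_2=\tfrac12,\quad F_{1,2}=F\pm\gamma\theta,\quad\psi_0=0,\quad\eta_l=2a.
$$

Writing $g_r=\partial_\theta F(\psi_r)$, we have $\theta_{r+1}=\theta_r-a(g_r+\varepsilon_r\gamma)$ with independent uniform signs $\varepsilon_r$.

Each instance will satisfy $g_r=\mu\theta_r$ for a constant $\mu>0$. Take $0<a\le\min(\eta_\rho,1/\mu)$. Whenever $g_r=\mu\theta_r$,

$$
\mu\theta_{r+1}=(1-a\mu)\,\mu\theta_r-a\mu\,\varepsilon_r\gamma.
\tag{9}
$$

This recursion preserves $|\mu\theta_r|\le\gamma$ and gives

$$
\mathbb Eg_r^2\to\frac{a\mu\gamma^2}{2-a\mu}\ge\frac{a\mu\gamma^2}2.
$$

Here $\Gamma_1=a/2$. Letting $R\to\infty$ in (2) and dividing by $2a$ yields

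$$
\frac{\mu\gamma^2}4\le\Lambda G^2+\frac43L^2G^2a+\frac{T\zeta^2}{2a^2}.
\tag{10}
$$

**First instance.** Take $F=L\phi(\theta)$, $\gamma=\mu=L$, $G=2L$, $F_s=0$ and $\zeta=0$. By induction with (9), $|\theta_r|\le1$ and $g_r=L\theta_r$. Letting $a\to0$ in (10) gives $\Lambda\ge L/16$. If $LT<32$, this also gives $\Lambda\ge L^2T/512$.

**Second instance.** Suppose $LT\ge32$, and put $K=LT/64\ge\frac12$. Take

$$
F(\theta,\rho)=\frac L4\,P\Big(\theta-\frac\rho{2K},\,\rho\Big),\qquad\gamma=\frac L{16},\qquad\mu=\frac{LK}4.
$$

The linear change of variables is invertible and has norm at most $2$. So $F$ attains its minimum, is $L$-smooth, and satisfies $\|\nabla F\|\le L/2$. We may thus take $G=9\gamma$. On the rectangle $|K\theta|\le\frac14$, $|\rho|\le\frac14$, formula (8) applies and gives

$$
\nabla F=\tfrac L4\,(\rho,\;\theta-\rho/K).
$$

We choose surrogates that maintain $\rho_r=K\theta_r$ and $|K\theta_r|\le\frac14$. Suppose both hold in round $r$. Then $g_r=\mu\theta_r$ and $|g_r|\le\gamma$. By (9), $|K\theta_{r+1}|\le\frac14$. Also $d=\theta_{r+1}-\theta_r$ satisfies $|d|\le2a\gamma$. Define

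$$
\kappa=1+\frac{L\eta_\rho}{4K},\qquad T_u=\eta_\rho\sum_{v=0}^{u-1}\kappa^v,\qquad z=\frac{Kd}{T_U},\qquad F_s(\rho)=F(\theta_r,\rho)-z\rho.
$$

Inside the rectangle, $y_u=\rho^u-K\theta_r$ obeys $y_{u+1}=\kappa y_u+\eta_\rho z$ with $y_0=0$, so $y_u=T_uz$. Thus $\rho^u$ moves monotonically from $K\theta_r$ to $K\theta_{r+1}$, and $(\theta_r,\rho^u)$ never leaves the rectangle. This closes the induction.

Since $T_U\ge T$, the server error satisfies $|z|\le2Ka\gamma/T$, and we take this bound as $\zeta$. The error may be biased, as Assumption 6 permits. Letting $a\to0$ in (10) gives

$$
\frac{LK}{16}\le81\Lambda+\frac{2K^2}T=81\Lambda+\frac{LK}{32},
$$

so $\Lambda\ge LK/2592=L^2T/165888$.

In all cases, $\Lambda\ge\max\{L/16,\;L^2T/165888\}\ge10^{-6}(L+L^2T)$. $\square$
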